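# Sharp Bounds on the Breakdown Point of Quadratic Inference Functions in the Symmetric Location Model

Claude

*Autonomous unpublished manuscript*

Park and Lindsay (1999) combined the mean score with a bounded monotone score in a quadratic inference function (QIF), and obtained full normal efficiency with a 25% breakdown point. We determine how far this figure can be improved when the scores include the mean score and are valid for every symmetric distribution. With $k$ scores, replacing $\lceil n/4\rceil+2k$ of the $n$ observations breaks down the estimator at every sample. Hence 25% cannot be exceeded asymptotically when $k=o(n)$. When the other scores are bounded and satisfy a regularity condition, we find the exact asymptotic replacement breakdown point. At the normal model it is $1/4$ with two scores, is strictly smaller with three or more, and tends to $(3-\sqrt5)/4\approx0.191$ as the scores become dense. Replacing the quadratic by another concave function that is bounded above can bring the breakdown point arbitrarily close to $1/3$ without loss of efficiency, but never beyond $1/3$.

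**Key Words:** Quadratic inference function; Breakdown point; Adaptive estimation; Generalized empirical likelihood; Symmetry.

## 1 Introduction

The QIF, or continuously updated GMM criterion (Hansen, Heaton and Yaron, 1996), combines any number of scores. Adding a score never lowers the asymptotic efficiency, and a dense family of odd scores leads to adaptive estimation under symmetry (Newey, 1988). One might hope that further robust scores would also raise the 25% breakdown point in Theorem 9 of Park and Lindsay (1999). We show that they lower it.

The proof of that theorem treats two scores and puts all the outliers at one point. It finds a spurious local minimum halfway between the data and the outliers, and our reflection argument develops this observation. A second mechanism appears with three scores. Replacing observations also deletes them, and a well-chosen deletion spoils the fit at every nearby parameter value. Zhu, Jiao and Steinhardt (2020) found a comparable gap between addition and deletion for the Tukey median.

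Much of the work on robust moment estimation concerns influence functions and local neighborhoods (Ronchetti and Trojani, 2001; Qu and Song, 2004; Kitamura, Otsu and Evdokimov, 2013). Breakdown bounds are available for minimum divergence estimators in parametric families (Roy *et al.*, 2023). We know of no earlier bound that holds over all choices of scores. Our results concern the global minimizer of a single inference function. Methods that start from a preliminary robust estimator can combine full efficiency with a 50% breakdown point (Gervini and Yohai, 2002; Bondell and Stefanski, 2013).

Section 2 gives the definitions and three basic estimates. In Section 3 we bound the breakdown point for arbitrary scores, and in Section 4 we compute it exactly for regular scores. Section 5 treats dense families of scores. Section 6 considers inference functions that are not quadratic.

## 2 Inference Functions and Breakdown Point

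A score $g(x-\theta)$ is unbiased under every distribution symmetric about $\theta$, whenever its mean exists, if and only if $g$ is odd. We therefore use the following class.

**Definition 1.** *A **score space** is a finite-dimensional linear space $\mathcal G$ of odd Borel functions that contains the mean score $y\mapsto y$. Its dimension is denoted by $k$. For a linear space $V$ of functions and a distribution $G$, the **QIF** is*
$$Q(\theta;V,G)=\sup_{f\in V}\int\{2f(x-\theta)-f(x-\theta)^2\}\,dG(x).\tag{1}$$

Since $2f-f^2=1-(1-f)^2$, this is the squared length of the projection of $1$ on the scores, as in Theorem 4 of Park and Lindsay. The space $\mathcal G$ may depend on $n$, except in Sections 4 and 5.

A *carrier* is a concave function $\rho:\mathbb R\to\mathbb R$ with $\rho(0)=0$, $\rho'(0)>0$ and $\sup\rho=1$. It defines the generalized empirical likelihood criterion (Newey and Smith, 2004)
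$$S(\theta)=\sup_{f\in\mathcal G}\sum_{i=1}^n\rho\big(f(x_i-\theta)\big).$$
The quadratic carrier $\rho(u)=2u-u^2$ gives $S=nQ(\theta;\mathcal G,F_n)$, where $F_n$ is the empirical distribution. Every carrier satisfies $\rho(u)+\rho(-u)\le0$. The estimator $\hat\theta$ is any point at which $S$ is within $1/n$ of its infimum.

**Definition 2** (Donoho and Huber, 1983). *The **breakdown point** $\varepsilon_n^*$ at a sample is the smallest fraction $m/n$ such that $\hat\theta$ is unbounded over all replacements of $m$ observations.*

We call the $n-m$ unchanged observations *kept*, and the others *outliers*. For $0<\varepsilon\le1/2$, put
$$d(\varepsilon)=\sup_u\{(1-\varepsilon)\rho(u)+\varepsilon\rho(-u)\}\le1-2\varepsilon .$$
The expression in braces is nonpositive for $u<0$, and is nonincreasing beyond a maximizer of $\rho$. So it suffices to take $u\ge0$ such that $\rho$ is nondecreasing on $(-\infty,u]$. In particular, $d$ is nonincreasing. For the QIF, $d(\varepsilon)=(1-2\varepsilon)^2$.

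We shall use the following consequence of Sauer's (1972) lemma for half-spaces. If $k=o(n)$, then for any $y_1,\ldots,y_n$,
$$\#\big\{\{i:f(y_i)\in I\}: f\in\mathcal G,\ I\text{ an interval}\big\}\le e^{o(n)},\tag{2}$$
uniformly in the points and in $\mathcal G$.

**Lemma 1.** *Let $\rho$ be any carrier. In (1) and (2), fix $n$ and the kept observations, and let $1\le m\le n/2$.*

(1) *If all outliers are of the form $2M+O(1)$, then $\liminf_{M\to\infty}\inf_{\theta\in K}S(\theta)\ge m$ for every compact $K$.*

(2) *Suppose that $\mathcal G$ contains a score $\psi$ with $|\psi|\le\psi(\infty)=1$. Then $\liminf_{|\theta|\to\infty}S(\theta)\ge n\,d(m/n)$, uniformly in the outliers. If the outliers remain bounded, then $S(\theta)\to n$.*

(3) *Let $X_1,X_2,\ldots$ be i.i.d. and symmetric about $0$, and let $k=o(n)$. Then almost surely $S(0)\le2m+o(n)$, uniformly over $m\ge0$ and all replacements of $m$ observations.*

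*Proof.* (1) Take $f(y)=uy/(2M)$. It tends to $0$ at the kept observations and to $u$ at the outliers. Now let $\rho(u)$ approach $1$.

(2) Take $f=\mp u\psi$ as $\theta\to\pm\infty$, where $u\ge0$ and $\rho$ is nondecreasing on $(-\infty,u]$. Each kept observation contributes $\rho(u)+o(1)$, and each outlier contributes at least $\rho(-u)$. Bounded outliers also contribute $\rho(u)+o(1)$.

(3) Let $\tilde\rho=\max(\rho,-1)$. An outlier contributes at most $1$, and $\tilde\rho\ge-1$ at a deleted observation. Hence
$$S(0)\le2m+\sup_f\sum_{i=1}^n\tilde\rho(f(X_i)).$$
Write $X_i=e_i|X_i|$ with independent fair signs $e_i$, and put $f_i=f(|X_i|)$. Since $\tilde\rho(u)+\tilde\rho(-u)\le0$, the last sum is at most
$$\frac12\int_{-1}^1\sum_ie_i\big[I\{\tilde\rho(f_i)>t\}-I\{\tilde\rho(-f_i)>t\}\big]\,dt .$$
The sets $\{\tilde\rho>t\}$ are intervals. By (2), Hoeffding's inequality and the Borel–Cantelli lemma, the integral is almost surely $o(n)$, uniformly in $f$. □

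## 3 Bounds for Arbitrary Scores

In this section, we make no regularity assumption on the scores. The outliers will be reflections $2M-x_i$ of kept observations. The difficulty is that the scores may vary arbitrarily over the data, so the observations to be reflected must be chosen with care.

**Lemma 2.** *Fix $n-m$ kept observations, with $m\le n/2$, and a real number $M$.*

(1) *If the outliers are the reflections of any $m$ kept observations, then $S(M)\le n-2m$ for every carrier.*

(2) *For the QIF and $3\le m\le n/3$, these observations can be chosen so that*
$$S(M)\le\frac{(n-2m)^2}{n}+4k .$$

*Proof.* (1) A reflected pair contributes $\rho(u)+\rho(-u)\le0$. Each of the other $n-2m$ points contributes at most $1$.

(2) Let $N=n-m$. We adjoin the reflections one at a time. After $j<m$ steps, let $U$ be the set of kept observations not yet reflected, and let $u=|U|=N-j\ge4$. Regress $1$ on the scores at $\theta=M$ over the current $N+j$ points. Denote the fitted values by $f_i$ and the leverages by $h_i$, and put
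$$T_j=\sum f_i^2=\sum f_i .$$
Reflected pairs cancel, so $T_j=\sum_Uf_i$. The Cauchy–Schwarz inequality then gives $T_j\le u$. Also $\sum_Uh_i\le k$.

Adjoining the reflection of $i\in U$ increases the residual sum of squares, $N+j-T_j$, by $(1+f_i)^2/(1+h_i)$. We choose $i$ to maximize this increase. It is then at least
$$\frac{\sum_U(1+f_i)^2}{\sum_U(1+h_i)}\ge\frac{(u+T_j)^2}{u(u+k)}\ge\Big(1+\frac{T_j}u\Big)^2-\frac{4k}u .$$
Therefore $T_{j+1}\le\Lambda(T_j)+4k/u$, where $\Lambda(T)=T-2T/u-T^2/u^2$.

Let $W_j=(N-j)^2/(N+j)$. This is a convex function of $j$ with derivative $-2W_j/u-W_j^2/u^2$, so $W_{j+1}\ge\Lambda(W_j)$. Since $0\le\Lambda'\le1$ on $[0,u]$, we obtain
$$(T_{j+1}-W_{j+1})_+\le(T_j-W_j)_++4k/u .$$
As $T_0\le N=W_0$, it follows that $T_m\le W_m+4km/(n-2m)\le W_m+4k$. □

**Theorem 3.** *For every score space and every sample of size $n\ge6$, the QIF estimator satisfies*
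$$n\varepsilon_n^*\le\min\big\{\lceil n/4\rceil+2k,\ \lfloor n/3\rfloor+1\big\}.$$
*The second bound holds for every carrier.*

*Proof.* By Lemma 1(1), it suffices to arrange $S(M)\le m-1$ for every $M$, since $\hat\theta$ then leaves every compact set as $M\to\infty$. For $m=\lfloor n/3\rfloor+1$ this follows from Lemma 2(1).

Now let $m=\lceil n/4\rceil+2k$. We may assume that $m\le n/3$. With $x=m-n/4\in[2k,n/12]$,
$$m-\frac{(n-2m)^2}n=3x-\frac{4x^2}n\ge\frac{8x}3\ge4k+1 .$$
Lemma 2(2) completes the proof. □

The next section shows that the first bound is asymptotically attained with $k=2$. The second is asymptotically attained by a QIF with $k=n+1$, so some restriction on $k$ is needed for the limit $1/4$.

To see this, take the scores $y$ and $\operatorname{sign}(y)|y|^jI(|y|>\log n)$, $j=1,\ldots,n$. Almost surely, a normal sample eventually has distinct values and range below $\log n$. Then $S$ vanishes only at the sample mean, so the exact minimizer is fully efficient. After $m$ replacements, $S\le m$ at the mean of the kept observations. If $\theta$ is far from these observations, polynomial interpolation gives a score that equals $1$ at each kept observation whose reflection is not an outlier, and vanishes at all other distances from $\theta$ occurring in the sample. Thus $S(\theta)\ge n-2m$, and there is no breakdown for $m<n/3$.

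We also have a lower bound. From now on,
$$\varepsilon_0=(3-\sqrt5)/4$$
denotes the smaller root of $2\varepsilon=(1-2\varepsilon)^2$.

**Theorem 4.** *Let the observations be i.i.d. and symmetric. Suppose that $k=o(n)$ and that $\mathcal G$ contains a score with $|\psi|\le\psi(\infty)=1$. Then the QIF estimator satisfies, almost surely,*
$$\varepsilon_0\le\liminf\varepsilon_n^*\le\limsup\varepsilon_n^*\le1/4 .$$

*Proof.* Let the center be $0$, and let $m=\lfloor\varepsilon n\rfloor$ with $0<\varepsilon<\varepsilon_0$. By Lemma 1(3), $S(0)\le2\varepsilon n+o(n)$. By Lemma 1(2), $S(\theta)\ge n(1-2\varepsilon)^2-1$ outside a bounded set that does not depend on the outliers. Hence $\hat\theta$ is bounded for large $n$. The upper bound follows from Theorem 3. □

If outliers are added and nothing is deleted, the proof of Lemma 1(3) gives $m$ in place of $2m$. The limit is then exactly $1/4$ for all the spaces in Theorem 4. Any loss below $1/4$ is therefore due to deletion.

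## 4 Exact Asymptotic Breakdown Point

In this section and the next, $F$ has a density and is symmetric about $0$. We use the QIF with the fixed score space $\mathcal G=V\oplus\operatorname{span}\{y\}$.

**Definition 3.** *A finite-dimensional space $V$ of odd functions of bounded variation is **regular** if it contains a nondecreasing $\psi$ with $\psi(\infty)=1$, and no nonzero member of $\mathcal G$ vanishes on a set of positive Lebesgue measure.*

Examples are the span of $\operatorname{sign}(y)$, and the span of the score $2\Phi(y/\tau)-1$ used by Park and Lindsay together with finitely many of its odd powers. Define
$$q_V(\varepsilon)=\sup_G\ \inf_\theta\,Q(\theta;V,G),$$
where $G$ ranges over the probability measures with $G\le F/(1-\varepsilon)$. Thus $q_V(\varepsilon)$ is the worst lack of fit of the bounded scores that can be produced by deleting a fraction $\varepsilon$. It is nondecreasing in $\varepsilon$ and in $V$.

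**Theorem 5.** *Let $V$ be regular, and let the observations be i.i.d. from $F$. Then $\varepsilon_n^*$ converges almost surely to*
$$\varepsilon^*(V,F)=\inf\{\varepsilon:\ 4\varepsilon+q_V(\varepsilon)>1\}.$$

*Proof.* We shall use the identity
$$\varepsilon+(1-\varepsilon)(1-4\varepsilon)=(1-2\varepsilon)^2.\tag{3}$$
Throughout, $G_n$ is the empirical distribution of the kept observations.

*Upper bound.* Let $\varepsilon^*(V,F)<\varepsilon<1/3$. Choose $G\le F/(1-\varepsilon)$ and $\delta>0$ such that $Q(\theta;V,G)>1-4\varepsilon+2\delta$ for all $\theta$. Keep $X_i$ with probability $(1-\varepsilon)(dG/dF)(X_i)$, independently. Almost surely $m/n\to\varepsilon$, and the distribution function of $G_n$ converges uniformly to that of $G$. By Fubini's theorem, almost every sample sequence admits such a selection.

We claim that for large $n$ and every $\theta$, some $f\in V$ with $\|f\|_\infty\le n$ satisfies
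$$\int(2f-f^2)(x-\theta)\,dG_n(x)>1-4\varepsilon+\delta .\tag{4}$$
Suppose that this fails along a sequence $\theta_n\to\theta\in[-\infty,\infty]$. If $\theta$ is finite, take the optimal $f$ for $(\theta,G)$. Since $2f-f^2$ has bounded variation and $G$ has a density, the integral converges to $Q(\theta;V,G)$. If $\theta=\pm\infty$, take $f=\mp\psi$, and the integral converges to $1$. Both cases give a contradiction.

Fix a large $n$ and choose the outliers by Lemma 2(2). For $f$ as in (4), use the score
$$f(y)+\{1-f(\infty)\}\,y/(2M).$$
As $M\to\infty$, it tends to $f$ at the kept observations and to $1$ at the outliers. The convergence is uniform for bounded $\theta$ and $\|f\|_\infty\le n$. Hence, for every compact $K$,
$$\liminf_{M\to\infty}\inf_KS\ge m+(n-m)(1-4\varepsilon+\delta).$$
By (3), this exceeds $(n-2m)^2/n+4k+1$ for large $n$. The estimator therefore breaks down.

*Lower bound.* Let $0<\varepsilon<\varepsilon^*(V,F)$, so that $q_V(\varepsilon)<1-4\varepsilon$. Suppose that $m=\lfloor\varepsilon n\rfloor$ replacements cause breakdown for infinitely many $n$. For each such $n$ there are a fixed kept set and a sequence of outlier configurations along which $|\hat\theta|\to\infty$.

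For large $n$, the outliers cannot remain bounded. Otherwise $S(\hat\theta)\to n$ by Lemma 1(2), contrary to Lemma 1(3). So we may assume that some outlier diverges.

Since $G_n\le F_n/(1-\varepsilon)$, a subsequence of $G_n$ converges weakly to a probability measure $G\le F/(1-\varepsilon)$. The distribution functions converge uniformly, because $G$ is continuous. Fix $\theta$ with $Q(\theta;V,G)<1-4\varepsilon$. By regularity, the Gram matrix of $V$ under $G$ at $\theta$ is nonsingular, so
$$Q(\theta;V,G_n)\to Q(\theta;V,G).$$
The same argument on a bounded interval shows that, for large $n$, a basis of $\mathcal G$ is linearly independent on the kept residuals $x_i-\theta$.

Fix such an $n$, and let $f(y)+ay$, with $f\in V$, be the optimal score at $\theta$. Its sum of squares over the corrupted sample is at most $n$. Linear independence shows that $f$ and $a$ stay bounded, and the diverging outlier then forces $a\to0$. Consequently
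$$\limsup S(\theta)\le m+(n-m)\,Q(\theta;V,G_n).$$
By (3), this is less than $n(1-2\varepsilon)^2-1$ for large $n$. But $\liminf S(\hat\theta)\ge n(1-2\varepsilon)^2$ by Lemma 1(2). This contradicts the definition of $\hat\theta$. □

**Corollary.** *Let $V$ be regular.*

(1) (Monotonicity) *Enlarging $V$ to another regular space never increases $\varepsilon^*(V,F)$.*

(2) (Two scores) *If $\dim V=1$, then $\varepsilon^*(V,F)=1/4$.*

(3) (Three or more scores) *If $\dim V\ge2$ and the density of $F$ is positive near $0$, then $\varepsilon^*(V,F)<1/4$.*

*Proof.* (1) This follows from the monotonicity of $q_V$.

(2) For every admissible $G$, the continuous function $\theta\mapsto\int\psi(x-\theta)\,dG$ has a zero. Hence $q_V=0$.

(3) Choose $h\in V$, $h\ne0$, with $\int h\psi\,dF=0$. Let $dG=(1+\delta h)\,dF$, where $0<\delta\|h\|_\infty\le1/5$. Since $h$ is odd, $G$ is a probability measure, and it is admissible for $\varepsilon=1/5$.

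The function $\theta\mapsto\int\psi(x-\theta)\,dG$ is nonincreasing and vanishes at $0$. It vanishes nowhere else, because $\psi$ is nonconstant in every neighborhood of $0$ and the density of $G$ is positive there. On the other hand, $\int h(x-\theta)\,dG$ is continuous in $\theta$ and equals $\delta\int h^2dF>0$ at $0$. Thus $\inf_\theta Q(\theta;V,G)>0$, and $q_V(1/5)>0$. It follows that $4\varepsilon+q_V(\varepsilon)>1$ for some $\varepsilon<1/4$. □

Part (2) confirms the value of Park and Lindsay for regular scores and arbitrary configurations of outliers. Part (3) shows that, under its assumptions, their two-score construction is the only one that retains this value.

## 5 Dense Families of Scores

Let $V_1\subset V_2\subset\cdots$ be regular. We call the family *dense* if the uniform closure of its union contains every odd continuous function with compact support. By the Weierstrass theorem, the odd powers of $2\Phi(y/\tau)-1$ generate a dense family.

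For a distribution $G$ with density $g$, put
$$H_\theta^G(x)=\frac{2g(x)g(2\theta-x)}{g(x)+g(2\theta-x)},$$
with $0/0=0$. The minimum over $u$ of $a(1-u)^2+b(1+u)^2$ is $4ab/(a+b)$. Hence the supremum in (1) over all odd square-integrable functions is $1-\int H_\theta^G$. For a dense family, we therefore have
$$Q(\theta;V_j,G)\uparrow1-\int H_\theta^G(x)\,dx .\tag{5}$$
We write $H_\theta=H_\theta^F$.

**Lemma 6.** *Let $w:\mathbb R\to[0,1]$ be a step function with $\omega=\int w\,dF<1$, and put*
$$A(\theta)=\int H_\theta(x)\{1-w(x)\}\{1-w(2\theta-x)\}\,dx .$$
*Then for a dense family and every $\varepsilon\in(\omega,1)$,*
$$\lim_jq_{V_j}(\varepsilon)\ge1-\frac{\sup_\theta A(\theta)}{1-\omega}.$$

*Proof.* Let $K_N$ be the set of $x$ for which the fractional part of $Ne^x$ is at least $w(x)$. Suppose that $\theta_N\to\theta\in\mathbb R$, and let $(r,s)\neq(0,0)$ be a pair of integers. Consider the phase $re^x+se^{2\theta_N-x}$ on a bounded interval. If $rs\ge0$, its second derivative is bounded away from zero. If $rs<0$, its first derivative is bounded away from zero and has at most two monotone pieces.

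By van der Corput's lemma and Weyl's criterion, the pair $(Ne^x,Ne^{2\theta_N-x})$ becomes uniformly distributed modulo $1$ on every bounded interval. Since $H_{\theta_N}\to H_\theta$ in $L^1$, we obtain
$$F(K_N)\to1-\omega,\qquad\int_{K_N\cap(2\theta_N-K_N)}H_{\theta_N}\to A(\theta).$$
Also $\int H_\theta\to0$ as $|\theta|\to\infty$. Hence the conditional distributions $G^{(N)}=F(\,\cdot\mid K_N)$ satisfy
$$\limsup_N\ \sup_\theta\int H_\theta^{G^{(N)}}\le\frac{\sup_\theta A(\theta)}{1-\omega}.$$
For large $N$, they are admissible in the definition of $q_{V_j}(\varepsilon)$.

Finally, for fixed $G$, the functions $Q(\cdot;V_j,G)$ are lower semicontinuous, increase with $j$, and tend to $1$ at $\pm\infty$. By compactness, their infima converge to the infimum of the limit in (5). This completes the proof. □

To reach $\varepsilon_0$, every deleted observation must leave its mirror image about $0$ unmatched, and no shift of the center may improve the fit. The next lemma constructs such a deletion for the normal model.

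**Lemma 7.** *For $F=N(0,1)$, there is a step function $w:\mathbb R\to[0,1]$ with $\omega=\varepsilon_0$ and $\sup_\theta A(\theta)\le1-2\varepsilon_0$.*

*Proof.* Let $w=w_1$ on $[0.2,1]$, $w=w_2$ on $(-\infty,-1.7]$, and $w=0$ elsewhere. Determine the heights from
$$Ew(X)=\varepsilon_0,\qquad E\{Xw(X)\}=0 .$$
Using
$$\Phi(1)-\Phi(0.2)\approx0.262085,\qquad\phi(0.2)-\phi(1)\approx0.149072,$$
$$1-\Phi(1.7)\approx0.044565,\qquad\phi(1.7)\approx0.094049,$$
we find $w_1\approx0.5740$ and $w_2\approx0.9098$.

The mean score alone gives $1-\int H_\theta\ge\theta^2/(1+\theta^2)$. For $|\theta|\ge0.79$, it follows that $A(\theta)\le0.616<1-2\varepsilon_0$. Assume from now on that $|\theta|\le0.79$.

Put $s=\theta(X-\theta)$. Then $H_\theta(X)=\phi(X)(1+\tanh s)$ and $E\{w(X)s\}=-\varepsilon_0\theta^2$. Expanding the product in $A(\theta)$ gives
$$1-2\varepsilon_0-A(\theta)\ge B(\theta)-R(\theta),$$
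where
$$B(\theta)=\frac{\theta^2}{1+\theta^2}-2\varepsilon_0\theta^2-2E\{w(X)(s-\tanh s)\},\qquad R(\theta)=\int H_\theta(x)w(x)w(2\theta-x)\,dx .$$
We show that $B\ge R$. Let $\beta_c(\theta)=\theta^2/(1+\theta^2)-c\theta^2$. This is concave in $\theta^2$, so on an interval of positive $\theta$ its minimum is at an endpoint.

*The case $\theta\ge0$.* We have $s-\tanh s\le s_+^3/3$. On the support of $w$, $s$ can be positive only on $[0.2,1]$, where
$$s_+^3\le\theta^3(1-\theta)^3\le27\theta^2/256 .$$
Hence $B\ge\beta_{0.393}$. Only the interval $[0.2,1]$ contributes to $R$. Bounding $H_\theta$ by $\phi(0)$, and by the average of $\phi(x)$ and $\phi(2\theta-x)$, gives
$$R(\theta)\le\min\{0.263(\theta-0.2)_+,\ 0.087\}.$$
For $\theta\le0.45$, we have $\beta_{0.393}(\theta)\ge0.43\theta^2\ge0.34(\theta-0.2)_+$. For $0.45\le\theta\le0.79$, we have $\beta_{0.393}(\theta)\ge0.088$.

*The case $\theta=-t<0$.* On the support of $w$, $s$ is now positive only on the left tail. For $s\ge0$ we have $s-\tanh s\le s^2/3$. This follows from $s-\tanh s\le s^3/3$ when $s\le1$, and from $\tanh s>3/4$ when $s\ge1$. Thus $B(\theta)\ge\beta_{c(t)}(t)$, where
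$$c(t)=2\varepsilon_0+\tfrac23w_2E\{(X-t)^2;\ X\ge1.7\}.$$
The function $c$ decreases on $[0,0.79]$, with $c(0)<0.507$ and $c(0.35)<0.47$. Only pairs with one point in each piece of the support contribute to $R$. Since $H_\theta\le2\phi$,
$$R(\theta)\le4w_1w_2\{\Phi(1+2t)-\Phi(1.7)\}_+ .$$
The resulting bounds are as follows.

| Range of $t$ | Lower bound for $B$ | Upper bound for $R$ |
|---|---|---|
| $[0,\,0.35]$ | $0$ | $0$ |
| $[0.35,\,0.52]$ | $0.051$ | $0.050$ |
| $[0.52,\,0.79]$ | $0.085$ | $0.083$ |

So $B\ge R$ in every case. □

**Theorem 8.** *For every dense family of regular spaces and every symmetric $F$ with a density, $\varepsilon^*(V_j,F)$ is nonincreasing in $j$, and*
$$\frac{3-\sqrt5}4\le\lim_{j\to\infty}\varepsilon^*(V_j,F)\le\frac15 .$$
*If $F$ is normal, the limit equals $(3-\sqrt5)/4$.*

*Proof.* Monotonicity and the lower bound follow from the Corollary and Theorem 4.

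Take $w\equiv1/5$ in Lemma 6. Since $\int H_\theta\le1$, we have $A\le(4/5)^2$. Thus $\lim_jq_{V_j}(\varepsilon)\ge1/5$ for every $\varepsilon>1/5$, and Theorem 5 gives the upper bound.

For a normal distribution, we may rescale to unit variance. Lemmas 6 and 7 show that, for every $\varepsilon>\varepsilon_0$,
$$\lim_jq_{V_j}(\varepsilon)\ge1-\frac{1-2\varepsilon_0}{1-\varepsilon_0}=1-4\varepsilon_0 .$$
Hence $4\varepsilon+q_{V_j}(\varepsilon)>1$ for large $j$. □

Both constants in Theorem 4 are therefore best possible at the normal model. The limit in Theorem 8 is taken after $n\to\infty$, and its normal value does not depend on which dense family is used.

## 6 Nonquadratic Inference Functions

The remaining way to improve on $1/4$ with few scores is to change the carrier. Define
$$b(\rho)=\inf\{\varepsilon\in(0,1/2]:\ d(\varepsilon)<\varepsilon\}.$$
Since $d(\varepsilon)\le1-2\varepsilon$, we have $b(\rho)\le1/3$. The QIF has $b(\rho)=1/4$. Exponential tilting, $\rho(u)=1-e^{-u}$, has $d(\varepsilon)=1-2\sqrt{\varepsilon(1-\varepsilon)}$ and $b(\rho)=1/5$.

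**Theorem 9.** *Let $\rho$ be a carrier.*

(1) *If $k=o(n)$, then $\limsup\varepsilon_n^*\le b(\rho)$ for every sequence of samples and score spaces.*

(2) *Suppose that $\rho(u)\to-\infty$ as $u\to\pm\infty$, and that the scores are $y$ and $\psi(y)=2\Phi(y/\tau)-1$. For i.i.d. observations from a continuous symmetric distribution, $\varepsilon_n^*\to b(\rho)$ almost surely.*

*Proof.* (1) Fix $\varepsilon\in(b(\rho),1/2)$ and $m=\lfloor\varepsilon n\rfloor$. Put
$$\pi(u)=\min\{-\rho(u)-\rho(-u),\ 1/\varepsilon\}\ge0,\qquad c=m/(n-m).$$
Keep any $n-m$ observations, fix $M$, and reflect a uniformly random subset $J$ of $m$ of them. With $f_i=f(x_i-M)$,
$$S(M)\le\sup_f\Big\{\sum_{i\notin J}\rho_+(f_i)-\sum_{i\in J}\pi(f_i)\Big\},$$
where the sums run over kept observations.

The upper level sets of $\rho_+$ are intervals, and those of $\pi$ are complements of intervals. Apply (2) and Hoeffding's (1963) inequality for sampling without replacement. They show that some $J$ contains $c|E|+o(n)$ members of every corresponding index set $E$, with an error that is uniform in $M$. Integrating over the levels gives
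$$S(M)\le n\sup_u\{(1-2\varepsilon)\rho_+(u)-\varepsilon\pi(u)\}+o(n).$$
The expression in braces is nonpositive if $\rho(u)<0$ or $\pi(u)=1/\varepsilon$. Otherwise it equals $(1-\varepsilon)\rho(u)+\varepsilon\rho(-u)$. Hence $S(M)\le n\,d(\varepsilon)+o(n)\le m-1$ for large $n$. Lemma 1(1) now gives breakdown.

(2) Let $0<\varepsilon<b(\rho)$, so that $d(\varepsilon)>\varepsilon$, and let $m=\lfloor\varepsilon n\rfloor$. Suppose that $|\hat\theta|\to\infty$ for a fixed large $n$ and a fixed kept set. As in Theorem 5, we may assume that some outlier diverges.

Let $\theta$ solve $\sum_{\rm kept}\psi(x_i-\theta)=0$. The two scores are linearly independent on the kept residuals, since $\psi(y)/y$ is strictly decreasing in $|y|$. In computing $S(\theta)$, we need only consider scores $f(y)=ay+a'\psi(y)$ with $\sum\rho(f(x_i-\theta))\ge0$. For these, $\rho(f(x_i-\theta))\ge-n$ at every point, so all the values $f(x_i-\theta)$ are bounded. It follows that $(a,a')$ is bounded and that $a\to0$, uniformly over these scores. By concavity,
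$$\sum_{\rm kept}\rho(f(x_i-\theta))\le\rho'(0)\,a\sum_{\rm kept}(x_i-\theta)\to0 .$$
Thus $\limsup S(\theta)\le m$, whereas $\liminf S(\hat\theta)\ge n\,d(\varepsilon)$ by Lemma 1(2). This is a contradiction for large $n$. □

For an example that approaches $1/3$, let
$$\rho_\delta(u)=\frac{\sqrt{1+\delta^2}-\sqrt{(1-u)^2+\delta^2}}{\sqrt{1+\delta^2}-\delta},\qquad\delta>0 .$$
This carrier is smooth, has negative second derivative, and tends to $-\infty$ in both directions. Taking $u=1$ in the definition of $d$ gives
$$b(\rho_\delta)\ge\frac1{2-\rho_\delta(-1)}\longrightarrow\frac13\qquad(\delta\to0).$$
With the two scores of Theorem 9(2), the choice $\delta=0.1$ already has an asymptotic breakdown point above 32%.

For each fixed $\delta$, the exact minimizer remains fully efficient at the normal model. Indeed, $S(0)=o(n)$ by Lemma 1(3), while a small multiple of $\psi$ shows that $\inf_{|\theta|\ge1}S(\theta)/n$ is eventually bounded away from zero. We may therefore restrict $\theta$ to $[-1,1]$.

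Theorems 3.1 and 3.2 of Newey and Smith (2004) then apply. They require a compact parameter set, a unique interior root, smooth scores with more than two moments, a nonsingular score covariance, a Jacobian of full rank, and a smooth carrier with $\rho''(0)<0$. They give asymptotic normality with the optimally weighted GMM variance, and a $\chi^2_1$ limit for the goodness-of-fit statistic $2|\rho''(0)|\min S/\rho'(0)^2$. By Theorem 7 of Park and Lindsay, this variance is that of the sample mean.

Thus $1/3$ is the exact supremum of the asymptotic breakdown point over all carriers and score spaces. It is approached with two scores and full normal efficiency.
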